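# Untwisting the Inverse: Linear-Time Solves and Sublinear-Time Determinants for Gaussian Processes on High-Dimensional Incomplete Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Højlund, Lykke-Møller, Moss and Christiansen showed that an additive kernel matrix on a cut-based incomplete grid can be multiplied by a vector in $O(n\alpha N)$ operations. Here $N$ is the number of training points, $n$ the number of points per dimension and $\alpha$ the cut level. We prove the same bound, up to a term of lower order in the dimension $D$, for multiplication by the *inverse* of the noisy kernel matrix. For fixed $n$ and $\alpha\ge2$, the log-determinant and all its hyperparameter derivatives cost only $N^{1/\alpha}$ operations, up to polylogarithmic factors. A predictive variance then costs polylogarithmic time per displaced coordinate. The algorithms are deterministic, accept arbitrary base kernels, and depend polylogarithmically on the accuracy and the signal-to-noise ratio. They rest on a structural theorem: the inverse, padded with zeros to the complete grid, is approximated by a tensor train of polylogarithmic rank.

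## 1 INTRODUCTION

Gaussian process regression (GPR) returns predictions together with error bars, and its marginal likelihood offers a principled way to select hyperparameters. Both features require the inverse of an $N\times N$ covariance matrix, and the second also requires its determinant. Dense algorithms need $O(N^3)$ operations. This is out of reach in high dimension, where even an economical design contains millions of points.

Højlund et al. [1] address the problem with CUTS-GPR. Their training set consists of the grid points that differ from a reference point in at most $\alpha$ of the $D$ coordinates, and their kernel is additive of order $\omega\le\alpha$. Their main result is a kernel matrix-vector product (MVP) of cost $O(n\alpha N)$.

For fixed $n$ and $\alpha$ this is optimal for one product, but it does not bound the cost of inference. A solve takes $N_{\rm CG}$ conjugate gradient iterations, a number that is not bounded in [1] and is observed there to grow with $D$. The measured end-to-end cost is $O(N^{1.37})$. Determinants and traces are estimated from $N_{\rm probe}$ random probes, and every predictive variance needs its own solve.

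In this paper we extend the result of [1] from the kernel matrix to its noisy inverse. In the following summary, $n$ and $\alpha\ge2$ are fixed, so that $N=\Theta(D^\alpha)$. The signal-to-noise ratio and the inverse accuracy may be any polynomials in $N$. Our contributions are:

(i) The zero-padded inverse has numerical tensor-train rank $\operatorname{polylog}N$, for all base kernels and all order variances (Theorem 4.1).

(ii) A linear solve costs $O(n\alpha N)+o(N)$ operations, with an absolute leading constant. So does the marginal log-likelihood together with its entire gradient (Theorem 5.1).

(iii) The log-determinant and all trace terms are computed deterministically in $D\operatorname{polylog}N$ operations, which is sublinear in $N$.

(iv) The predictive variance at a test point displaced in $s$ coordinates costs $(s+1)\operatorname{polylog}N$ operations.

These results also cover the separable kernel with noise, for which the direct inversion formula in [1] is unavailable. In general, the exponents of the logarithms depend on $n$ and $\alpha$. For squared exponential and Matérn base kernels on a common 1D grid they depend on $\alpha$ only, and the cost is polynomial in $n$.

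### 1.1 Related Work

On complete grids, eigendecompositions give direct inference with noise for separable kernels [2] and centered additive kernels [3], but $N$ is exponential in $D$. On sparse grids, Plumlee [4] gives fast direct inference for separable kernels without noise. Fast products on incomplete grids are developed in [1, 5, 6] and serve as input to iterative methods [7], for which sparse grid preconditioners have been proposed [8]. To our knowledge, [1] is the best available result for noisy data on cut-based grids, and no linear-time solver or sublinear-time determinant was known there.

Tensor trains [9] have been used for GPR with complete tensor product structure [10, 11]. Low-rank approximations of inverses are known for Kronecker sums and related matrices [12, 13]. General rank bounds for solutions of tensor-structured systems deteriorate with the condition number [14], which here can grow as a power of $D$.

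We borrow several tools. The chopping framework is from [5], and the factorization that opens Section 5.3 is from [1]. Inversion by a truncated Newton–Schulz iteration goes back at least to [15]. Bounding a determinant through its order of vanishing is the idea of the determinant method in number theory [16, 17]. The new step is to combine this idea with permutations of the dimensions and the sunflower lemma [18].

## 2 BACKGROUND

### 2.1 Gaussian Process Regression

Let $\widehat K$ be the kernel matrix of the training points and $y$ the observations. Put $\widehat C=\widehat K+\sigma^2I$ and $w=\widehat C^{-1}y$. A test point with cross-covariances $\widehat k_*$ and prior variance $K_{**}$ has predictive mean $\widehat k_*^{\mathsf T}w$ and predictive variance $K_{**}-\widehat k_*^{\mathsf T}\widehat C^{-1}\widehat k_*$. The marginal log-likelihood and its derivatives are

$$
\mathcal L=-\tfrac12\big(y^{\mathsf T}w+\ln|\widehat C|+N\ln2\pi\big),\qquad
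\partial_\theta\mathcal L=\tfrac12 w^{\mathsf T}(\partial_\theta\widehat C)w-\tfrac12\operatorname{tr}\big(\widehat C^{-1}\partial_\theta\widehat C\big).
$$

Following [1], we call $w^{\mathsf T}(\partial_\theta\widehat C)w$ a *quadratic term* and $\operatorname{tr}(\widehat C^{-1}\partial_\theta\widehat C)$ a *trace term*.

We count operations in exact real arithmetic, and charge dense singular value and symmetric eigenvalue decompositions their usual cubic cost. The spectral norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$.

### 2.2 Incomplete Grids and Additive Kernels

Let $n\ge2$ and $2\le\alpha\le D$. Each dimension, or *mode*, has a 1D grid indexed by $\{0,\dots,n-1\}$, with $0$ as the reference. The *support* of a multi-index is the set of modes in which it is nonzero. The incomplete grid consists of the multi-indices with support of size at most $\alpha$, so

$$
N=\sum_{k\le\alpha}\binom Dk(n-1)^k\ \ge\ \max\{D,n,2^\alpha\}.
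$$

Let $\Gamma$ be the $n^D\times N$ matrix whose columns are the corresponding standard basis vectors, and put $\Pi=\Gamma\Gamma^{\mathsf T}$. *Chopping* maps a complete-grid matrix $A$ to $\widehat A=\Gamma^{\mathsf T}A\Gamma$. *Padding* maps an $N\times N$ matrix $A$ to $\Gamma A\Gamma^{\mathsf T}$.

Let $K^{(m)}\succeq0$ be the $n\times n$ matrix of the base kernel in mode $m$, and let $J$ be the all-ones matrix. The additive kernel matrix is

$$
K=\sum_{S\subseteq\{1,\dots,D\}}\sigma_{|S|}^2\bigotimes_{m=1}^D
\begin{cases}K^{(m)}&m\in S,\\ J&m\notin S.\end{cases}\tag{1}
$$

It has *order* $\omega$ if $\sigma_k=0$ for $k>\omega$. It is *separable* if only $\sigma_D$ is nonzero, in which case we assume $K^{(m)}_{00}>0$. The hyperparameters are the noise, the order variances $\sigma_k^2$, and $O(1)$ parameters per base kernel. Base kernel values and their derivatives are treated as input.

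After rescaling we may assume $\sigma^2=1$ and $K^{(m)}_{aa}\le1$. Fix an accuracy $0<\varepsilon<1$ and a signal-to-noise bound $\kappa\ge\max\{1,\sum_k\binom Dk\sigma_k^2\}$, so that $\operatorname{tr}\widehat K\le N\kappa$. Throughout,

$$
\Lambda=\log_2(N\kappa/\varepsilon),\qquad \mu=4N\kappa,\qquad Y=I-\widehat C/\mu .\tag{2}
$$

The spectrum of $Y$ lies in $[0,1-1/\mu]$.

**Definition 2.1.** The base kernels are *standard* if all modes share one grid of distinct points $x_0,\dots,x_{n-1}$ and $K^{(m)}_{ab}=k((x_a-x_b)/\ell_m)$. Here $k$ is the squared exponential or one fixed Matérn correlation function, and $|\ln\ell_m|\le\Lambda$. We also allow all base matrices to be centered with a common probability vector $\pi$, through $K\mapsto K-K\pi\pi^{\mathsf T}K/(\pi^{\mathsf T}K\pi)$.

Constants in $O(\cdot)$ are absolute unless parameters are declared fixed, except that they may depend on the Matérn smoothness.

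An $n\times n$ matrix is *anchored* if its zeroth row is $e_0^{\mathsf T}$. An example is

$$
L(v)=\begin{pmatrix}1&0\\ v&I\end{pmatrix},\qquad v\in\mathbb C^{n-1}.
$$

The following lemma is an instance of the chopping framework of [1, 5].

**Lemma 2.2.** *Let $T$ be a Kronecker product of $D$ anchored matrices. Then $\Gamma^{\mathsf T}T=\widehat T\Gamma^{\mathsf T}$, and MVPs with $\widehat T$ and $\widehat T^{\mathsf T}$ cost $O(n\alpha N)$.*

*Proof.* If $T_{\mathbf{ij}}\neq0$, the support of $\mathbf j$ is contained in that of $\mathbf i$. This gives the identity, and hence $\widehat T$ is the product of its $D$ chopped one-mode factors. The $m$th factor differs from $I$ only in rows with $i_m\ne0$, and in at most $n$ entries of each. Every row has at most $\alpha$ such modes. ∎

### 2.3 Tensor Trains

A *tensor train* (TT) of rank at most $r$ represents a complete-grid matrix as

$$
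X_{\mathbf{ij}}=X_1(i_1,j_1)X_2(i_2,j_2)\cdots X_D(i_D,j_D).
$$

The *cores* $X_m(i,j)$ are matrices of size at most $r\times r$, the first being a row and the last a column. Ranks add under sums and multiply under matrix products, and the new cores cost $D(nr)^{O(1)}$ operations [9].

The projector $\Pi$ has rank at most $\alpha+1$: let the core index count the nonzero digits seen so far. Counting the factors $K^{(m)}$ in the same way gives rank at most $\omega+1$ for $K$. A separable $K$ has rank one.

The $m$th *unfolding* of $X$ arranges its entries in a matrix whose rows are indexed by $(i_1,j_1),\dots,(i_m,j_m)$ and whose columns are indexed by the remaining pairs. We call $X$ *$(R,\tau)$-compressible* if every unfolding is within Frobenius distance $\tau$ of a matrix of rank at most $R$.

**Theorem 2.3 (TT rounding).** *Given a TT $X$ of rank $r$ and a tolerance $\tau$, one can compute in $O(Dn^2r^3)$ operations a TT $\widetilde X$ with $\|X-\widetilde X\|_F\le\sqrt D\,\tau$. If $X$ is $(R,\tau)$-compressible, then $\widetilde X$ has rank at most $R$.*

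*Proof.* See Oseledets [9, Sections 2 and 3], with each singular value decomposition truncated at error $\tau$. ∎

## 3 REGULAR BASE MATRICES

The rank bound exploits the fact that, among many modes, some must resemble each other. Closeness in norm is too crude a notion for this, because $\widehat C$ is ill-conditioned. We use a multiplicative notion instead. It enters only the analysis, not the algorithms.

Allow each mode to carry its own *pair* of matrices in place of $(J,K^{(m)})$ in (1). The matrices $\widehat K$, $\widehat C$ and $Y$ are then defined by the same formulas.

**Definition 3.1.** A *$q$-dimensional chart* is a family of pairs

$$
\chi(z)=\big(T(z)J_0T(z)^{\mathsf T},\ T(z)FB(z)F^{\mathsf T}T(z)^{\mathsf T}\big),\qquad z\in\mathbb C^q,\ \|z\|_\infty\le1 .
$$

Here $J_0\succeq0$ and $F$ are real, $T$ and $B$ are holomorphic, $T(z)$ is anchored, and both $\|T(z)-I\|$ and $\|B(z)-I\|$ are at most $\|z\|_\infty$.

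**Definition 3.2.** Let $H\ge1$. The base matrices are *$(q,H)$-regular* if there are anchored real orthogonal matrices $O_m$, points $\psi_m\in[-H,H]^q$ and $q$-dimensional charts $\chi_m$ such that

$$
\chi_m(\psi_{m'}-\psi_m)=\big(O_{m'}JO_{m'}^{\mathsf T},\ O_{m'}K^{(m')}O_{m'}^{\mathsf T}\big)
\quad\text{whenever }\|\psi_{m'}-\psi_m\|_\infty\le1 .
$$

**Lemma 3.3.** *Let $0<\delta<1/2$. There are positive semidefinite matrices, entrywise within $\delta$ of the $K^{(m)}$, that are $\big(3n-2,\,O(n\log(n/\delta))\big)$-regular. For standard base kernels they can be chosen $\big(1,\,O(\Lambda\log(n/\delta))\big)$-regular.*

*Proof.* See Appendix A. ∎

Moving a limited number of modes along charts is harmless, even in complex directions.

**Lemma 3.4.** *Let $0<\eta<1$. Suppose that at most $1/(10\eta)$ modes carry chart values $\chi_m(z_m)$ with $\|z_m\|_\infty\le\eta$, and that the other modes carry real positive semidefinite pairs. If $\|\widehat K(0)\|\le\mu-1$, then $\|p(Y(z))\|\le4\mu$ for every polynomial $p$ with $|p|\le1$ on the unit disc.*

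*Proof.* See Appendix B. ∎

## 4 COMBINING INCOMPLETE GRIDS AND TENSOR TRAINS

We can now prove the structural theorem. It holds for every kernel of the form (1), and the degree of the polynomial does not enter the bound.

**Theorem 4.1.** *Let $p$ be a real polynomial with $|p|\le1$ on the unit disc. Let $0<\tau<1$ and $\lambda=\Lambda+\log_2(1/\tau)$. Then $\Gamma p(Y)\Gamma^{\mathsf T}$ is $(R,\tau)$-compressible, where*

(i) *$R\le\lambda^{O(\alpha^2n^2)}$ for arbitrary base kernels;*

(ii) *$R\le n^{4\alpha}\lambda^{O(\alpha^2)}$ for standard base kernels.*

*Proof.* We show that any $R$ rows of an unfolding contain a subfamily of very small volume.

**Step 1: reduction to regular base matrices.** Apply Lemma 3.3 with $\delta=\tau/(2\mu^2D)$, and let $Y'$ be the resulting version of $Y$. We obtain $(q,H)=(3n-2,O(n\lambda))$ in case (i) and $(q,H)=(1,O(\lambda^2))$ in case (ii).

Each entry of $K$ changes by at most $\kappa((1+\delta)^D-1)\le2\kappa D\delta$, so $\|Y-Y'\|_F\le D\delta$. Moreover, any assignment of the new base matrices to the modes, even with repetitions, gives

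$$
\|\widehat K\|\le\operatorname{tr}\widehat K\le N\kappa(1+\delta)^D\le3N\kappa\le\mu-1.\tag{3}
$$

The resolvents of $Y$ and $Y'$ therefore have norm at most $\mu$ on the unit circle. Cauchy's formula and the resolvent identity give $\|p(Y)-p(Y')\|_F\le\mu^2D\delta=\tau/2$.

Next, conjugate the pair in mode $m$ by $O_m$. The matrix $\bigotimes_mO_m$ commutes with $\Pi$, so this multiplies each unfolding of $\Gamma p(Y')\Gamma^{\mathsf T}$ by orthogonal matrices on both sides. Call the result $X$. Mode $m$ now carries $\chi_m(0)$, and it suffices to show that $X$ is $(R,\tau/2)$-compressible.

**Step 2: parameters and greedy selection.** Put $b=4\mu\sqrt N$, and choose an integer $d=O(\lambda)$ with $Nb\,2^{-d/2}\le\tau/2$. Define

$$
t=2d^{2\alpha q},\qquad \eta=\frac1{20\alpha t},\qquad U=\lceil4H/\eta\rceil^q,\qquad R=(2\alpha)!\,(4^\alpha tUn^2)^{2\alpha}.
$$

Then $R\le n^{4\alpha}H^{2\alpha q}\lambda^{O(\alpha^2q^2)}$, which gives both stated bounds. Divide $[-H,H]^q$ into $U$ cubical *cells* of side at most $\eta/2$. The cell of mode $m$ is the one containing $\psi_m$.

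Fix an unfolding of $X$. It has at most $N^2$ nonzero rows. Select rows one at a time, for as long as some row has distance greater than $b\,2^{-d/2}$ from the span of those already selected.

If this stops before $R$ rows are selected, projection onto their span has Frobenius error at most $Nb\,2^{-d/2}\le\tau/2$, as required. Suppose instead that $R$ rows are selected. Volume is a product of successive distances, so any $t$ selected rows satisfy

$$
\|x_1\wedge\dots\wedge x_t\|>\big(b\,2^{-d/2}\big)^t.\tag{4}
$$

We will contradict (4).

**Step 3: finding interchangeable rows.** The support of a row index is the set of modes with $(i_m,j_m)\neq(0,0)$. For a nonzero row it has at most $2\alpha$ elements. List these modes in increasing order, and record the cell and the pair $(i_m,j_m)$ of each. Call this list the *signature* of the row.

There are at most $(Un^2)^{2\alpha}$ signatures. Hence at least $(2\alpha)!\,(4^\alpha t)^{2\alpha}$ selected rows share one. Their supports are distinct sets of a common size $s\le2\alpha$.

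The sunflower lemma [18] states that any family of more than $s!(k-1)^s$ distinct $s$-sets contains $k$ sets whose pairwise intersections all equal one set, the *center*. Apply it with $k=4^\alpha t$. The center can occupy at most $2^s\le4^\alpha$ sets of positions within an ordered support. We can therefore keep $t$ rows in which it occupies the same positions.

These $t$ row indices agree on the center. The remaining parts of their supports are disjoint *petals*

$$
\mathcal P_i=\{m(i,1)<\dots<m(i,g)\},\qquad i=1,\dots,t,\quad 1\le g\le2\alpha .
$$

For each $h$, neither the cell of $m(i,h)$ nor the pair of digits that row $i$ has in that mode depends on $i$.

**Step 4: an alternating holomorphic function.** Introduce variables $z=(z_1,\dots,z_t)$, where $z_i=(z_{i,1},\dots,z_{i,g})\in(\mathbb C^q)^g$. Let mode $m(i,h)$ carry the pair $\chi_{m(1,h)}(z_{i,h})$, and leave all other modes unchanged. This defines $X(z)$ and its $t$ rows $x_1(z),\dots,x_t(z)$. By regularity, $X=X(z^*)$ for

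$$
z^*_{i,h}=\psi_{m(i,h)}-\psi_{m(1,h)},\qquad \|z^*\|_\infty\le\eta/2 .
$$

At most $2\alpha t=1/(10\eta)$ modes vary, and (3) holds at $z=0$. Lemma 3.4 thus gives $\|X(z)\|_F\le b$ for $\|z\|_\infty\le\eta$. By Hadamard's inequality, the holomorphic function

$$
\Phi(z)=x_1(z)\wedge\dots\wedge x_t(z)
$$

has norm at most $b^t$ on that polydisc.

Exchanging $z_i$ and $z_l$ has the same effect as exchanging the modes $m(i,h)$ and $m(l,h)$ for every $h$. Both the grid and the form (1) are invariant under permutations of modes, so $X(z)$ is only reindexed. This reindexing swaps the indices of rows $i$ and $l$. It fixes the other $t-2$ row indices, whose supports avoid both petals. It also fixes every column index, because all petals lie on the row side of the unfolding. Hence $\Phi$ changes sign.

**Step 5: the order of vanishing.** Since $\Phi$ is alternating, a monomial $z_1^{\gamma_1}\cdots z_t^{\gamma_t}$ occurs in its Taylor series only if the exponent vectors $\gamma_i\in\mathbb N_0^{gq}$ are distinct. At most $d^{gq}\le t/2$ such vectors have degree below $d$. Every monomial that occurs therefore has total degree at least $dt/2$.

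Apply the Schwarz lemma to $\zeta\mapsto\Phi(2\zeta z^*)$ on the unit disc, and evaluate at $\zeta=1/2$. This gives $\|\Phi(z^*)\|\le2^{-dt/2}b^t$, contradicting (4). ∎

## 5 LOW-SCALING IMPLEMENTATION

Theorem 4.1 leads to our main result. Define

$$
\rho=\begin{cases}\Lambda^{\alpha^2n^2}&\text{for arbitrary base kernels},\\ n^\alpha\Lambda^{\alpha^2}&\text{for standard base kernels}.\end{cases}
$$

In both cases $\rho\ge\max\{n,\alpha,\Lambda,\log_2D\}$.

**Theorem 5.1.** *Let the kernel have order $\omega\le\alpha$ or be separable. There is a deterministic algorithm with the following guarantees.*

(i) *In $D\rho^{O(1)}$ operations, and without reading $y$, it computes $\ln|\widehat C|$ within $\varepsilon$ and all trace terms, each within $\varepsilon\|\partial_\theta\widehat C\|_F$.*

(ii) *After (i), for any $y$, it computes $\widetilde w$ with $\|\widetilde w-w\|\le\varepsilon\|w\|$ and all quadratic terms, each within $3\varepsilon\|\partial_\theta\widehat C\|\,\|w\|^2$. The total cost is*

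$$
O(n\alpha N)+D^{\alpha-1}\rho^{O(\alpha)} .
$$

(iii) *After (i), it computes the predictive variance at any test point, on or off the grid, within $\varepsilon K_{**}$. If the point differs from the reference in $s$ coordinates, the cost is $(s+1)\rho^{O(1)}$.*

The proof occupies Sections 5.1–5.4.

### 5.1 The Compressed Inverse

**Lemma 5.2.** *Let $\varepsilon'=2^{-10\Lambda}$. In $D\rho^{O(1)}$ operations one can compute a TT $X=\Pi X\Pi$ of rank $\rho^{O(1)}$ with $\|\widehat X-\widehat C^{-1}\|_F\le\varepsilon'$.*

*Proof.* We use the Newton–Schulz iteration in product form:

$$
Y_0=\Pi-(\Pi K\Pi+\Pi)/\mu,\quad A_0=\Pi,\qquad Y_{i+1}=Y_i^2,\quad A_{i+1}=\tfrac12(A_i+A_iY_i).
$$

The starting values are explicit TTs of rank $\alpha^{O(1)}$. The exact iterates are the padded versions of $Y^{2^i}$ and $2^{-i}\sum_{k<2^i}Y^k$. They have spectral norm at most one, and Theorem 4.1 applies to each of them. Furthermore,

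$$
2^s\mu^{-1}\widehat A_s=\widehat C^{-1}\big(I-Y^{2^s}\big).
$$

This is within $\sqrt N\exp(-2^s/\mu)\le\varepsilon'/2$ of $\widehat C^{-1}$ in Frobenius norm, for a suitable $s=O(\Lambda)$.

Put $\tau_i=2^{-s-1}\varepsilon'(7\sqrt D)^{i-s}$ for $0\le i\le s$. Since $\log(1/\tau_0)=O(\Lambda^2)$, all exact iterates are $(R,\tau_0)$-compressible with $R=\rho^{O(1)}$. Run the iteration in TT format, and round both results of step $i\to i+1$ at tolerance $4\tau_i$.

Suppose the computed iterates at stage $i$ have Frobenius error at most $\tau_i$. Before rounding, the next ones have error at most $2\tau_i+\tau_i^2\le3\tau_i$. They are therefore $(R,4\tau_i)$-compressible. By Theorem 2.3, the rounded iterates have rank at most $R$ and error at most $3\tau_i+4\sqrt D\tau_i\le\tau_{i+1}$.

By induction the computed $\widetilde A_s$ has error at most $\tau_s$. Then $X=2^s\mu^{-1}\Pi\widetilde A_s\Pi$ has the required properties. ∎

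### 5.2 The Log-Determinant, Trace Terms and Variances

**Log-determinant.** With $j=\lceil\log_2(3N\kappa/\varepsilon)\rceil$ we have

$$
\ln|\widehat C|=Nj\ln2+\ln|I+2^{-j}\widehat K|-\int_1^{2^j}\operatorname{tr}(\widehat K+tI)^{-1}\,dt .
$$

The middle term lies in $[0,\varepsilon/3]$, and we drop it. On each of the $j$ dyadic intervals $[a,2a]$ we use Gauss–Legendre quadrature with $h$ nodes.

For $x\ge0$, the function $t\mapsto1/(x+t)$ is within $9^{-h}/a$ of its Taylor polynomial of degree $2h-1$ at $3a/2$, uniformly on $[a,2a]$. The rule integrates that polynomial exactly, and its weights are positive with sum $a$. The total quadrature error is thus at most $2Nj\,9^{-h}$, which is below $\varepsilon/3$ for some $h=O(\Lambda)$.

At each of the $O(\Lambda^2)$ nodes, write $(\widehat K+tI)^{-1}=t^{-1}(I+\widehat K/t)^{-1}$. Lemma 5.2 applies to the kernel $K/t$ with the same $\kappa$. The trace of a TT is the product of the $D$ matrices $\sum_iX_m(i,i)$. Using the approximate traces adds an error of at most $j\sqrt N\varepsilon'\le\varepsilon/3$.

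**Trace terms.** The Baur–Strassen theorem [19] converts a straight-line program for a rational function into one for all its first partial derivatives, at a constant factor in cost. Freeze $X$, and write $K_m(i,j)$ for the cores of $K$. Then

$$
\operatorname{tr}(\widehat X\widehat K)=\operatorname{tr}(XK)=\prod_{m=1}^D\Big(\sum_{i,j}X_m(i,j)\otimes K_m(j,i)\Big)
$$

is a program of length $D\rho^{O(1)}$ in the base matrices and order variances. Differentiation and the chain rule give every $\operatorname{tr}(\widehat X\partial_\theta\widehat K)$ at this cost. The noise term is $\operatorname{tr}X$. By the Cauchy–Schwarz inequality, each error is at most $\varepsilon'\|\partial_\theta\widehat C\|_F$. This proves Theorem 5.1(i).

**Variances.** The vector $k_*$ of covariances between a test point and the complete grid is a TT vector. Its rank obeys the same bound as that of $K$, and its $m$th core $k_m(i)$ depends only on the $m$th test coordinate. Hence

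$$
\widehat k_*^{\mathsf T}\widehat X\widehat k_*=k_*^{\mathsf T}Xk_*=\prod_{m=1}^D\Big(\sum_{i,j}k_m(i)\otimes X_m(i,j)\otimes k_m(j)\Big).
$$

As part of (i), form these factors for the reference point and store their partial products in a balanced binary tree. Changing $s$ coordinates then requires $s$ new factors and $O(s\log D)$ matrix products. The scalar $K_{**}$ is handled in the same way. The error is at most

$$
\varepsilon'\|\widehat k_*\|^2\le\varepsilon'K_{**}\operatorname{tr}\widehat K\le\varepsilon K_{**}.
$$

This proves Theorem 5.1(iii).

### 5.3 Fast Inverse Matrix-Vector Products

The vector $y$ is arbitrary and need not have low rank. We therefore need to apply a chopped TT to an explicitly stored vector.

**Lemma 5.3.** *Let $\beta\ge1$. The restriction of a TT of rank $r$ to the grid of cut level $\beta$ can be multiplied by a vector in $D^\beta(\beta nr\log_2D)^{O(\beta)}$ operations.*

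*Proof.* See Appendix C. ∎

Taking $\beta=\alpha$ already gives a nearly linear solver. To remove the logarithms from the leading term, we treat the highest cuts explicitly and use the lemma only with $\beta=\alpha-1$.

First let $\omega\le\alpha$. As in [1], put $L^{(m)}=L(\mathbf 1)$ and write

$$
J=L^{(m)}e_0e_0^{\mathsf T}L^{(m)\mathsf T},\qquad K^{(m)}=L^{(m)}M^{(m)}L^{(m)\mathsf T},\qquad M^{(m)}=\begin{pmatrix}p_m&u_m^{\mathsf T}\\ u_m&G_m\end{pmatrix}.
$$

Let $L=\bigotimes_mL^{(m)}$, and let $M$ be (1) with the pairs $(e_0e_0^{\mathsf T},M^{(m)})$. Lemma 2.2 gives $\widehat K=\widehat L\widehat M\widehat L^{\mathsf T}$. Split the grid into supports of size below $\alpha$ and supports of size exactly $\alpha$:

$$
\widehat L=\begin{pmatrix}L_{11}&0\\ L_{21}&I\end{pmatrix},\qquad
\widehat M=\begin{pmatrix}M_{11}&M_{21}^{\mathsf T}\\ M_{21}&M_{22}\end{pmatrix}.
$$

A row of $M$ with support $S$ of size $\alpha$ receives a contribution only from the term $S$. Thus $(M_{21}\ M_{22})$ is the second block row of the chopped version of

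$$
\sigma_\alpha^2\bigotimes_m\begin{pmatrix}1&0\\ u_m&G_m\end{pmatrix}.\tag{5}
$$

In particular, $M_{22}$ is block diagonal with blocks $\sigma_\alpha^2\bigotimes_{m\in S}G_m\succeq0$.

For a separable kernel, take instead $L^{(m)}=L(v_m)$ with $v_m=(K^{(m)}_{a0}/K^{(m)}_{00})_{a\ge1}$, and $M=\sigma_D^2\bigotimes_mM^{(m)}$. Then $u_m=0$. The description (5) remains valid with $\sigma_D^2\prod_mp_m$ in place of $\sigma_\alpha^2$ and $G_m/p_m$ in place of $G_m$.

In both cases, multiplying out gives

$$
\widehat C=P+WQW^{\mathsf T},\quad
P=\begin{pmatrix}I&0\\0&I+M_{22}\end{pmatrix},\quad
W=\begin{pmatrix}L_{11}&0\\ L_{21}&M_{21}\end{pmatrix},\quad
Q=\begin{pmatrix}M_{11}&I\\ I&0\end{pmatrix}.\tag{6}
$$

Two applications of the resolvent identity yield

$$
\widehat C^{-1}=P^{-1}-P^{-1}W\big[\,Q-QW^{\mathsf T}\widehat C^{-1}WQ\,\big]W^{\mathsf T}P^{-1}.\tag{7}
$$

We define $\widetilde w$ by applying the right-hand side to $y$, with $\widehat X$ in place of $\widehat C^{-1}$.

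**Cost.** By (5) and Lemma 2.2, products with $W$ and $W^{\mathsf T}$ cost $O(n\alpha N)$. Diagonalize each $G_m$ by an orthogonal matrix $V_m$, at a total cost of $O(Dn^3)$. The chopped version of $\bigotimes_m(1\oplus V_m)$ diagonalizes $P$, so products with $P^{-1}$ also cost $O(n\alpha N)$.

Let $\Pi'$ be the projector onto the grid of cut level $\alpha-1$. After padding, the block columns of $W$ are $\Pi L\Pi'$ and $(\Pi-\Pi')M\Pi'$. The nonzero blocks of $Q$ are $\Pi'M\Pi'$ and $\Pi'$. All of these are TTs of rank $\alpha^{O(1)}$.

Each of the four blocks of the bracket in (7), with $\widehat X$ substituted, is therefore a TT of rank $\rho^{O(1)}$ restricted to cut level $\alpha-1$. Lemma 5.3 applies the bracket in $D^{\alpha-1}\rho^{O(\alpha)}$ operations.

**Error.** The diagonal entries of $G_m$ are at most $4$, and $p_m\le1$. The diagonal entries of $M_{22}$ are thus at most $4^\alpha\kappa\le N^2\kappa$. The matrix $WQW^{\mathsf T}=\widehat K-(0\oplus M_{22})$ is a difference of positive semidefinite matrices of trace at most $N^3\kappa$, so its norm is at most $N^3\kappa$. Since $\|P^{-1}\|\le1$ and $\|y\|\le\mu\|w\|$,

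$$
\|\widetilde w-w\|\le(N^3\kappa)^2\varepsilon'\mu\|w\|\le\varepsilon\|w\| .
$$

### 5.4 The Quadratic Terms and Overall Cost

Freeze $\widetilde w$. By (5), (6) and Lemmas 2.2 and 5.3, the scalar $\widetilde w^{\mathsf T}\widehat C\widetilde w$ is computed by a rational straight-line program in the base matrices and order variances. Its length is $O(n\alpha N)+D^{\alpha-1}\rho^{O(\alpha)}$. The Baur–Strassen theorem and the chain rule give all the terms $\widetilde w^{\mathsf T}(\partial_\theta\widehat C)\widetilde w$ at the same cost, the noise term being $\|\widetilde w\|^2$. Each error is at most $(2\varepsilon+\varepsilon^2)\|\partial_\theta\widehat C\|\|w\|^2$. This completes the proof of Theorem 5.1. ∎

**Corollary 5.4.** *In the setting of Theorem 5.1, fix $n$ and $\alpha$, and let $\kappa/\varepsilon\le\exp(D^{o(1)})$. Then the weights, the marginal log-likelihood and its gradient cost $O(n\alpha N)+o(N)$ operations in total, with an absolute leading constant. For standard base kernels this remains true for $n\le D^{c/\alpha^2}$, where $c>0$ is a constant.*

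*Proof.* In both cases $D^{\alpha-1}\rho^{O(\alpha)}=o(D^\alpha)$, while $N\ge\binom D\alpha$. ∎

Table 1 compares the costs. For fixed $n$ and $\alpha$ the solve is optimal, since it must read $N$ observations. The log-determinant is optimal up to polylogarithmic factors, since it depends on all $D$ base matrices.

*Table 1: Costs for fixed $n$ and $\alpha$, with $\kappa/\varepsilon$ polynomial in $N$.*

| Task | CUTS-GPR [1] | Theorem 5.1 |
|---|---|---|
| Linear solve | $O(N_{\rm CG}N)$ | $O(N)$ |
| Log-determinant and trace terms | $O(N_{\rm probe}N_{\rm CG}N)$, stochastic | $N^{1/\alpha}\operatorname{polylog}N$, deterministic |
| One predictive variance | $O(N_{\rm CG}N)$ | $(s+1)\operatorname{polylog}N$ |

## 6 CONCLUSIONS, LIMITATIONS AND EXTENSIONS

On a high-dimensional cut-based grid, the bound that [1] proves for one kernel product holds asymptotically for a full evaluation of the likelihood and its gradient. The quantities that do not involve the observations are cheaper than a single product.

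The results are asymptotic, and we report no experiments. The exponents in $\rho$ are large, so our bounds do not establish a speedup at the problem sizes tested in [1]. The algorithm chooses its ranks by rounding and never uses the worst-case value of $R$, but the ranks that occur in practice remain to be measured. We have not analyzed floating-point error.

The proof uses the symmetry of the grid that contains all cuts up to level $\alpha$. This is the case for which [1] states its complexity, although its MVP also works for other hierarchical families of cuts. We leave those families open, as well as polynomial dependence on $n$ for arbitrary base kernels.

Additive kernels of order $\omega>\alpha$ need no new ideas, because Theorem 4.1 does not involve $\omega$. Sections 5.1 and 5.2 hold with $\omega\rho$ in place of $\rho$. Applying Lemma 5.3 directly to $X$ and $K$ then gives the solve and the quadratic terms in $D^\alpha(\omega\rho)^{O(\alpha)}$ operations.

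---

# Supplementary Materials

## A Constructing the charts

This appendix proves Lemma 3.3. The letter $c$ denotes a sufficiently large constant.

### A.1 Arbitrary base kernels

**Normal form.** Fix a mode, and write $K^{(m)}=F_0F_0^{\mathsf T}$ with $F_0$ square. Its rows have norm at most one. Subtracting the zeroth row from the others gives an $(n-1)\times n$ matrix $\Delta$. Choose orthogonal $O'$ and $O''$ with $O'\Delta O''=(0\ \ \operatorname{diag}(s))$ and $s\ge0$. Put $O_m=1\oplus O'$ and $v=O'\mathbf 1$. The conjugated pair is then

$$
\big(L(v)e_0e_0^{\mathsf T}L(v)^{\mathsf T},\ FF^{\mathsf T}\big),\qquad
F=F(v,s,\phi)=L(v)\big(e_0\phi^{\mathsf T}+\operatorname{diag}(0,s)\big),\tag{A1}
$$

where $\phi^{\mathsf T}$ is the zeroth row of $F_0O''$. We have $\|v\|\le\sqrt n$, $\|\phi\|\le1$ and $s_a\le2\sqrt n$. By changing signs of columns of $O''$, and of the matching rows of $O'$, we may assume $\phi\ge0$.

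Raise every entry of $s$ and $\phi$ that is below $\delta'=\delta/(8n^2)$ to $\delta'$. This changes $F$ by at most $2n\delta'$ in norm. Since $\|F\|\le\sqrt n$ beforehand, it changes $FF^{\mathsf T}$ by at most $8n^2\delta'=\delta$. The modified base matrix is $O_m^{\mathsf T}FF^{\mathsf T}O_m$. Define, with entrywise logarithms,

$$
\psi_m=c\sqrt n\,(v,\ln s,\ln\phi)\in\mathbb R^{3n-2}.
$$

Then $\|\psi_m\|_\infty=O(n\log(n/\delta))$.

**The chart.** Write $z=c\sqrt n\,(x,f,g)$, and set

$$
\Omega=\operatorname{diag}(e^{g_a})_{a\ge0},\qquad E=\operatorname{diag}(e^{f_a-g_a})_{a\ge1},\qquad
T=L(v+x)(1\oplus E)L(-v),\qquad B=\Omega^2 .
$$

Direct multiplication gives

$$
TL(v)e_0=L(v+x)e_0,\qquad TF(v,s,\phi)\Omega=F(v+x,\,se^f,\,\phi e^g).
$$

Thus, starting from the pair (A1), these $T$ and $B$ produce the pair with parameter $\psi_m+z$. Finally,

$$
T=\begin{pmatrix}1&0\\ x+(I-E)v&E\end{pmatrix}
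$$

is anchored, and both $\|T-I\|$ and $\|B-I\|$ are $O(\|z\|_\infty/c)$. For large $c$ this is a chart as required by Definition 3.2.

### A.2 Standard base kernels

Here we take $O_m=T=I$ and $J_0=J$. Put $\delta'=\delta/(cn^2)$ and $h=\ln(1/\delta')\ge2$.

If $k$ is the squared exponential, replace it by $k(x)+\delta'e^{-|x|}$. Uncentered entries change by at most $\delta'$. The uncentered matrices have nonnegative entries and diagonal at least one, so $\pi^{\mathsf T}K\pi\ge1/n$. Centered entries therefore change by $O(n^2\delta')\le\delta$.

**The spectral density.** Write $k(x)=\int\cos(\xi x)f(\xi)\,d\xi$ with $f>0$. We claim that

$$
|f(e^z\xi)|=O(f(\xi))\quad\text{uniformly for }\xi\in\mathbb R,\ |z|\le1/(4h).\tag{A2}
$$

For such $z$ we have $|e^{2z}-1|\le1/h\le1/2$. A Matérn density is proportional to $(2\nu+\xi^2)^{-\nu-1/2}$, and $\operatorname{Re}(2\nu+e^{2z}\xi^2)\ge\frac12(2\nu+\xi^2)$. This proves holomorphy in $z$ and (A2) for Matérn kernels. It also covers the added term, whose density is $\delta'/(\pi(1+\xi^2))$.

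For the Gaussian factor $\gamma=e^{-\xi^2/2}$, the perturbed modulus is at most $\gamma^{1-1/h}$. If $\gamma\ge\delta'^4$, this is at most $e^4\gamma$. Otherwise it is at most

$$
\gamma^{1/2}\le\delta'e^{-\xi^2/8}\le8\delta'/(1+\xi^2).
$$

This proves (A2). By the Schwarz lemma, $r_z(\xi)=e^zf(e^z\xi)/f(\xi)$ satisfies $|r_z(\xi)-1|=O(h|z|)$ on the same disc.

**The chart.** The uncentered base matrix with length scale $\ell e^z$ is

$$
K(z)=\int r_z(\ell\xi)\,\ell f(\ell\xi)\,\big[\cos\xi(x_a-x_b)\big]_{ab}\,d\xi ,
$$

and this formula extends it holomorphically to complex $z$. The cosine matrices are positive semidefinite. The matrix $K(0)$ is positive definite, because $f>0$ and the points are distinct. Put $F=K(0)^{1/2}$ and $B(z)=F^{-1}K(z)F^{-1}$. The Cauchy–Schwarz inequality gives

$$
\|B(z)-I\|\le\sup_\xi|r_z(\xi)-1|=O(h|z|).
$$

For centered kernels, restrict to $|z|\le1/(ch)$, so that $\|B-I\|\le1/2$. Let $u=F\pi/\|F\pi\|$. Centering turns $FBF$ into $FB_1F$, where

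$$
B_1=B-Buu^{\mathsf T}B/(u^{\mathsf T}Bu).
$$

Since $B_1u=0$ and $u^{\mathsf T}B_1=0$, we may replace $F$ by $F(I-uu^{\mathsf T})$ and $B$ by $B_1+uu^{\mathsf T}$. The latter is again $I+O(h|z|)$.

Rescaling $z$ by $ch$ now gives a one-dimensional chart, with $\psi_m=ch\ln\ell_m$. Hence $H=O(h\Lambda)$. ∎

## B Stability under complex perturbations

This appendix proves Lemma 3.4. In each fixed mode, take $T_m=B_m=I$ and let $F_m$ be a real square root of its base matrix. With $T=\bigotimes_mT_m$ we can write

$$
K(z)=TK_BT^{\mathsf T},\qquad K_B=\sum_S\sigma_{|S|}^2F_SB_SF_S^{\mathsf T}.
$$

Here $F_S$ is the real Kronecker product with factors $F_m$ for $m\in S$ and $J_{0,m}^{1/2}$ otherwise. The Kronecker product $B_S$ has factors $B_m$ for $m\in S$ and $I$ otherwise.

Both $\|T-I\|$ and $\|B_S-I\|$ are at most $(1+\eta)^{1/(10\eta)}-1<0.11$. Hence $\widehat T$ is invertible, and $E=\widehat T^{-1}\widehat T^{-\mathsf T}$ satisfies

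$$
\|\widehat T^{-1}\|^2<1.27,\qquad\|E-I\|<0.27 .
$$

Let $|\zeta|\ge1$ and $\gamma=\mu-1-\mu\zeta$. By (2) and Lemma 2.2,

$$
\mu\big(\zeta I-Y(z)\big)=\widehat K(z)-\gamma I=\widehat T\big(\widehat K_B-\gamma E\big)\widehat T^{\mathsf T}.\tag{B1}
$$

Take a complex unit vector $x$, and put

$$
a=x^*\widehat K(0)x=\sum_S\sigma_{|S|}^2\|F_S^{\mathsf T}\Gamma x\|^2\in[0,\mu-1].
$$

Comparing term by term gives $|x^*\widehat K_Bx-a|\le0.11a$. Since $|\gamma-(\mu-1)|\ge\mu$, the distance $\Delta=|a-\gamma|$ is at least $a+1$. It follows that $|\gamma|\le2\Delta$, and so

$$
\big|x^*(\widehat K_B-\gamma E)x\big|\ge\Delta-0.11a-0.27|\gamma|\ge0.35\Delta\ge0.35 .
$$

The middle factor in (B1) therefore has an inverse of norm at most $1/0.35$. Consequently

$$
\|(\zeta I-Y(z))^{-1}\|\le1.27\mu/0.35<4\mu\qquad\text{for all }|\zeta|\ge1 .
$$

The spectrum of $Y(z)$ thus lies in the open unit disc, and Cauchy's formula on the unit circle gives $\|p(Y(z))\|\le4\mu$. ∎

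## C Contractions with a chopped tensor train

This appendix proves Lemma 5.3. The contractions must be ordered so that no intermediate index has more than $\beta$ displaced modes.

Arrange the modes in a balanced binary tree of intervals. For an interval $\mathcal J$, let $X_{\mathcal J}(\mathbf i,\mathbf j)$ be the product of its cores. Precompute $X_{\mathcal J}(\mathbf 0,\mathbf 0)$ at all nodes, in $O(Dr^3)$ operations.

*Task $(\mathcal J,k,l)$* receives scalars $x_{\mathbf j}$, indexed by the multi-indices on $\mathcal J$ with support size $l$. It returns the matrices $\sum_{\mathbf j}X_{\mathcal J}(\mathbf i,\mathbf j)x_{\mathbf j}$ for all $\mathbf i$ with support size $k$. Let $s=k+l\ge1$ and $b=\max\{k,l\}$. We show by induction on $s$ that the task costs at most $c_s(n|\mathcal J|)^b$, for an increasing sequence with

$$
c_0=1,\qquad c_s=O(s^2nr^3\log_2D)\,c_{s-1}.\tag{C1}
$$

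A leaf costs $O(n^2r^2)$. At a node with children $\mathcal J_1$ and $\mathcal J_2$, we sum over the at most $(s+1)^2$ splittings $k=k_1+k_2$, $l=l_1+l_2$.

**Both children have displaced modes.** Suppose $k_1+l_1\ge1$ and $k_2+l_2\ge1$. Since $(k_1+l_2)+(l_1+k_2)\le2b$, one of these two sums is at most $b$. Assume $k_1+l_2\le b$; the other case is symmetric. Proceed in three stages:

1. Run task $(\mathcal J_1,k_1,l_1)$ once for each input index on $\mathcal J_2$.
2. Run task $(\mathcal J_2,k_2,l_2)$ once for each output index on $\mathcal J_1$ and each of the at most $r^2$ matrix entries produced in stage 1.
3. Sum over the core index shared by the two children, at cost $O(r^3)$ per output.

Both subtasks have a smaller value of $s$. In addition,

$$
l_2+\max\{k_1,l_1\}\le b,\qquad k_1+\max\{k_2,l_2\}\le b .
$$

The three stages therefore cost $O(r^3c_{s-1})(n|\mathcal J|)^b$.

**One child has no displaced modes.** Each of these two splittings needs one task with the same $(k,l)$ on the other child. Its outputs are then multiplied by a precomputed matrix, at cost $O(r^3)$ each.

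Unroll the recursion in the second case. Every node $\mathcal J'\subseteq\mathcal J$ is visited once and contributes $O(s^2nr^3c_{s-1})(n|\mathcal J'|)^b$. Since $b\ge1$, the sum of $|\mathcal J'|^b$ over one level of the tree is at most $|\mathcal J|^b$. There are $O(\log_2D)$ levels, which proves (C1).

The required product is the sum of the root tasks with $0\le k,l\le\beta$, where the case $k=l=0$ uses the precomputed scalar. The total cost is

$$
O(\beta^2)\,c_{2\beta}(nD)^\beta=D^\beta(\beta nr\log_2D)^{O(\beta)} .\qquad∎
$$
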